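# Near-Greedy Decision Trees with Off-Line Compatibility: Efficient Incremental Induction under Every Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental algorithm is compatible with an off-line method if it always holds exactly the tree that the method would build from scratch. This paper shows that compatibility is affordable under every ordering of the data, provided each test may miss the best information gain by $\varepsilon>0$. For two classes, $d$ binary attributes, height limit $h$ and at most $n$ instances, we add fixed small bonuses to the scores of ID3. The resulting tree is maintained in amortized time $d^2\,\mathrm{poly}(h,1/\varepsilon,\log dn)$ under insertions alone, deletions alone, or a sliding window of length $n$. The bonuses come from one random seed, which with high probability serves all inputs simultaneously. For mixed updates in which each inserted instance stays at least $\tau\le n$ steps, the time is multiplied by $\min(n/\tau,\sqrt n)$. Under the Nondeterministic Strong Exponential Time Hypothesis, no compatible deterministic algorithm, even with such a seed, lowers the exponent of this factor by a fixed amount for all $\varepsilon>0$.

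**Keywords:** Incremental algorithm, decision tree induction, order independence, conditional lower bound

## 1. Introduction

A decision tree classifies an instance by asking about its attributes one at a time, each answer deciding which question comes next. Such trees are usually grown from the top down. ID3 (Quinlan, 1986) tests the attribute of highest information gain, divides the training set accordingly, and repeats this in each part. When the training set changes, an incremental algorithm revises the tree instead of growing it again. Two kinds of guarantee have been sought for such algorithms.

The first is compatibility. ID5R (Utgoff, 1989) and ITI (Utgoff et al., 1997) always hold the tree of an off-line method, so the order of the data has no influence on the result. Kalles and Morris (1996) took algorithms with this property as their subject. They showed that an attribute leading by a margin keeps its place for a computable number of steps. They also observed that this leaves the worst case unchanged, and that nearly tied attributes may displace each other throughout learning.

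A similar guarantee is now wanted for deletions, under the name of unlearning (Brophy and Lowd, 2021; Schelter et al., 2021). There, requests that depend on the published model are a known difficulty (Gupta et al., 2021). Hara and Yoshida (2023) randomize the choice of tests to limit the expected effect of a random deletion. None of these tree algorithms has a sublinear time bound valid for every sequence of updates.

The second guarantee is speed. Hoeffding trees (Domingos and Hulten, 2000) obtain it on independent data. Bressan et al. (2023) obtain it on arbitrary updates, by accepting any test whose gain is within $\varepsilon$ of the best. Bressan and Sozio (2023) do so for the information gain in $O(d\,\varepsilon^{-3}\log^7 n)$ worst-case time. These last two algorithms rebuild a subtree once enough updates have reached it, so their trees depend on the order of the data.

This paper asks whether the same tolerance $\varepsilon$ can buy both guarantees. We work with two classes, binary attributes and a height limit $h$. We show that there is a deterministic off-line method, specified by a seed of polynomial length, whose tree can be followed exactly through *every* sequence of insertions in amortized time $d^2\,\mathrm{poly}(h,1/\varepsilon,\log dn)$. The sequence may be chosen with full knowledge of the seed. Almost every seed works, although we do not construct one explicitly. The same bound holds for deletions alone and for a sliding window, and arbitrary mixed updates cost a further factor of $\sqrt n$ (Theorem 1).

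We then show, under a standard complexity hypothesis, that the exponent of $n$ is optimal in the limit of small $\varepsilon$, whichever off-line method is followed (Theorem 2). The paper ends with the limitations of these results.

## 2. Overview of the problem

An instance consists of $d$ binary attribute values and a class, 0 or 1. A training set $S$ is a multiset of at most $n$ instances. A *node* $v$ is a sequence of at most $h$ conditions on distinct attributes, where $1\le h\le d$. Different orders of the same conditions are different nodes. The instances satisfying the conditions form $S_v$. The *table* of an attribute at $v$ holds the four counts of $S_v$ by attribute value and class, and it determines the gain. The symbol $\log$ denotes the logarithm to base 2.

For $0<\varepsilon\le1$, a tree of height at most $h$ is *$\varepsilon$-greedy* for $S$ if the following hold:

- Each internal node holds both classes and tests an attribute whose gain is within $\varepsilon$ of the best.
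- At a non-empty leaf of depth less than $h$, no gain exceeds $\varepsilon$.
- Each non-empty leaf is labelled with a majority class.

An incremental algorithm is a deterministic program for a random access machine. It receives $n,d,h$ and a *seed* of polynomial length, possibly empty, and may spend polynomial time on them before seeing any data. Each *step* then inserts or deletes one instance. The algorithm must be able to *trace* an attribute vector, that is, report its path and leaf label in the current tree. We call the algorithm *compatible* if, for every seed, its tree is $\varepsilon$-greedy and is determined by the current training set.$^1$

A sequence of updates has *residence* $\tau$ if no instance is deleted fewer than $\tau$ steps after its insertion. Among identical instances the oldest is deemed to be deleted, and instances present at the start are exempt. Every sequence has residence 1. Insertions alone, deletions alone, and a sliding window of length $n$ all have residence $n$.

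Two tied attributes may swap at every step, but this is harmless if the subtrees of both are kept. Alternative subtrees have been used in this way by Hulten et al. (2001) and Schelter et al. (2021). The danger is that ties at successive levels multiply, leaving up to $d^h$ alternatives.

Small random bonuses make ties rare on any one training set, as in the perturbed leader method of Kalai and Vempala (2005). Once the bonuses are fixed, however, the data can be arranged to cancel them. The core of the argument is that the data cannot cancel many of them. Ignoring factors polynomial in $h$, $1/\varepsilon$ and $\log dn$, all gains at all nodes of size about $m$ are approximately determined by a sample of $n/m$ instances, which takes $dn/m$ bits to write down. Only about that many ties can be arranged. Each costs about $m$ instances of extra work, so the total is $dn$ at every value of $m$.

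## 3. Description and theoretical analysis of the method

Let $\ell=\lfloor\log 2n\rfloor+1$, and let $q$ be the largest power of $1/2$ not exceeding $1/(900h\ell)$. Put

$$c=\lceil q^{-1}\ln(d/q)\rceil,\qquad \lambda=\varepsilon/c .$$

Write $\eta(x)=-x\log x$. Let $\delta$ be the largest power of $1/2$ such that $\delta\le 1/100$ and $8\eta(36\delta)\le\lambda/2$. Finally, put

$$s=\left\lceil 18\delta^{-2}\ln\!\big(16\ell(2d+1)^h(2n+1)^2\big)\right\rceil,\qquad \Delta=\ln\!\big(1+\ell\,2^{d+1}(2n+1)^2\big),$$

$$B=1000\,h\ell s\Delta/\delta=d\cdot\mathrm{poly}(h,1/\varepsilon,\log dn).$$

Each node $v$ and each attribute $j$ not used in $v$ receive a string of $c$ blocks of $\log(1/q)$ bits. The *bonus* $\xi(v,j)$ is $\lambda$ times the number of blocks preceding the first all-zero block, or 0 if there is no such block. Thus $0\le\xi(v,j)\le\varepsilon-\lambda$.

The strings come from the seed. Choose $w=\mathrm{poly}(h,\log dn)$ so that $w$ bits suffice to name any pair $(v,j)$ and to hold one string. For each depth, the seed contains a polynomial of degree less than $\lceil 2dBn\rceil$ over $GF(2^w)$. The string of $(v,j)$ is a prefix of its value at $(v,j)$. For a uniformly random seed, different depths are independent, and within a depth all the strings of any $2Bn$ or fewer nodes are independent and uniform.

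Kedlaya and Umans (2011, Section 5) show that a polynomial of degree $k$ over $GF(2^w)$ can be preprocessed deterministically in time $\mathrm{poly}(k,w)$, so that any value is then obtained in time $\mathrm{poly}(w,\log k)$. A bonus therefore takes time $\mathrm{poly}(h,1/\varepsilon,\log dn)$ to compute.

The *score* of an attribute is its gain, computed from its table by a fixed routine with error at most $\lambda/2$, plus its bonus. The attribute *selected* at a non-empty node is the unused one of highest score, with ties broken by index. The off-line method splits on the selected attribute until a node has depth $h$ or no longer holds both classes. Leaves take the majority class, with ties going to class 0. Call the result $T(S)$. A selected attribute loses at most $(\varepsilon-\lambda)+2(\lambda/2)$ in gain, so $T(S)$ is $\varepsilon$-greedy for every seed.

The first lemma says that near ties are rare when the gains are fixed in advance. It is a discrete form of an argument used for graph clustering by Miller et al. (2015).

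**LEMMA 1** *Fix at most $d$ real numbers $g_j$, and add to them independent bonuses $\xi_j$. Let $r$ be the number of sums within $2\lambda$ of the largest. Then $\mathbf E\,e^{r-1}\le e^{25q}$.*

**Proof:** Suppose first that the $\xi_j/\lambda$ are exactly geometric, taking each value $i\ge0$ with probability $q(1-q)^i$. Let $k\ge1$ be less than the number of sums. Condition on which $k$ sums are highest, with ties broken by index, and on the values of all the others. Let $g^*$ be the largest of those others.

The $k$ remaining variables are independent, and each is conditioned only to be at least some integer. For $r>k$, each of their sums must be at most $g^*+2\lambda$, so each variable must take one of its three least admissible values. A geometric variable has no memory, and hence $\Pr(r>k)\le(3q)^k$.

The true probability of the value 0 is $q+(1-q)^c\le q(1+1/d)$, and no other value is more likely than in the geometric case. Every event is therefore at most $(1+1/d)^d\le e$ times as likely as before. This gives

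$$\mathbf E\,e^{r-1}\le1+e\sum_{k\ge1}(3eq)^k\le1+25q .\qquad■$$

The next lemma plays the part of the margin bound of Kalles and Morris.

**LEMMA 2** *Let two tables have non-negative entries, the first with total $N>0$. If corresponding entries differ by at most $6\delta N$, the gains differ by at most $\lambda/2$.*

**Proof:** Let $N'>0$ be the second total. Corresponding entries or marginal sums $x,x'$ satisfy

$$\left|\frac{x'}{N'}-\frac xN\right|\le\frac{|x'-x|+|N'-N|}{N}\le36\delta .$$

The gain is a signed sum of $\eta$ at eight such frequencies. We have $|\eta(y)-\eta(y')|\le\eta(|y-y'|)$ when $|y-y'|\le1/2$ (Cover and Thomas, 2006, proof of Theorem 17.3.3), and $\eta$ increases on $[0,1/e]$. The choice of $\delta$ completes the proof. ■

Call a sequence $S(0),S(1),\dots$ an *exchange* if every instance deleted in it belongs to $S(0)$. Suppose that an exchange involves $u$ instances in all, where $1\le u\le2n$. It has at most $u$ steps, and we add idle steps so that its times are $0,\dots,u$.

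Let $N_v(t)=|S_v(t)|$, and let $U_v[t,t']$ count the instances satisfying $v$ that are inserted or deleted between times $t$ and $t'$. In an exchange each of them is present at $t$ or at $t'$, so

$$U_v[t,t']\le N_v(t)+N_v(t').\tag{1}$$

We now summarize the exchange by samples, in the manner of relative approximations (Li et al., 2001). The samples appear only in the analysis.

A *scale* is a power of two $m$ with $1\le m\le u$. Given a sample $R_m$ of the $u$ instances, the *$m$-estimate* of a set $X$ is $|X\cap R_m|/\theta_m$, where $\theta_m=\min(1,s/m)$. A *cell* is specified by at most $h$ attribute conditions and at most one class condition. The *relevant* sets are the set of all instances, the instances of a cell present at a given time, and the instances of a cell updated between two given times.

**LEMMA 3** *Every exchange has samples $R_m$, with $R_1$ containing all instances, such that every $m$-estimate of a relevant set $X$ errs by at most $(\delta/6)\max(|X|,6m)$.*

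**Proof:** Put each instance into $R_m$ independently with probability $\theta_m$. If $\theta_m=1$ there is no error. Otherwise, Bernstein's inequality bounds the probability that a given estimate fails by $2\exp(-\delta^2s/18)$. There are at most $7\ell(2d+1)^h(2n+1)^2$ estimates, so with positive probability none fails. ■

Fix such samples for every exchange, without reference to the seed. When $N_v(t)>0$, define the *scale* of $v$ at $t$ as the largest $m$ for which the $m$-estimate of $N_v(t)$ is at least $m$. Apply Lemma 3 at $m$, and at $2m$ if $2m\le u$. This gives

$$0.9m\le N_v(t)\le2.1m.\tag{2}$$

The *state* of $v$ at $t$ is the triple $(v,m,i)$. Here $m$ is the scale, and the index $i$ is the $m$-estimate of $U_v[0,t]$, divided by $\delta m$ and rounded down.

If $v$ has scale $m$ at times $t<t'$, then $U_v[t,t']\le4.2m$ by (1) and (2). This number is therefore estimated to within $\delta m$. It follows that a node has at most $Q=5/\delta$ states of each scale, and that

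$$U_v[t,t']\le2\delta m\quad\text{if $v$ has the same state at $t$ and $t'$.}\tag{3}$$

Consider a state $\sigma$ of scale $m$, at a node $v$ of depth less than $h$. Compute gains from the $m$-estimated tables at the first time $v$ is in this state, and add the bonuses. The unused attributes within $2\lambda$ of the best are the *candidates* of $\sigma$. Their number is $r_\sigma$.

**LEMMA 4** *Let $v$ be in state $\sigma$ at time $t$, and let $S'_v$ differ from $S_v(t)$ by at most $\delta N_v(t)$ updates. Then the attribute selected at $v$ for $S'$ is a candidate of $\sigma$.*

**Proof:** By Lemma 3, (3) and (2), the entries of the tables of $S'_v$ differ from the estimated ones by at most $\delta m+2\delta m+2.1\delta m$. The estimated total is at least $m$, so Lemma 2 applies. Each computed gain is thus within $\lambda$ of the estimated gain, and the claim follows. ■

A time $t$ is *live* for $v$ if $N_v(t)>0$ and every attribute on the path to $v$ is, at time $t$, a candidate at the node where it is tested. A state of $v$ is live if it occurs at a live time. By Lemma 4, time $t$ is live for every non-empty node of $T(S(t))$.

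To measure the work due to $v$, give each interval of times $I$ the weight

$$W_v(I)=\#\{\text{instances satisfying $v$ that are present at some time in }I\}+U_v(I)/\delta .$$

Let $\Phi(v)$ be the least total weight of a family of intervals covering the live times of $v$. In particular, $\Phi(v)\ge N_v(t)$ at every live time $t$. For any test at $v$, the weights of an interval at the two children add up to its weight at $v$.

**LEMMA 5** *Let $v$ have depth less than $h$, and write $m_\sigma$ for the scale of $\sigma$.*

*(a) The sum of $\Phi$ over the children of $v$, under all attributes, is at most $\Phi(v)+9\sum_\sigma(r_\sigma-1)m_\sigma$, where $\sigma$ ranges over the live states of $v$.*

*(b) The node $v$ has at most $4\Phi(v)/m$ live states of scale $m$.*

**Proof:** (a) Take a lightest cover of those live times at which $v$ has a single candidate. Its weight is at most $\Phi(v)$. We claim that these times all have the same candidate within each interval of the cover.

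Otherwise, some interval contains two consecutive such times $t<t'$ with different candidates. By Lemma 4, the attribute selected at $t'$ is the candidate at $t'$, and since it is not a candidate at $t$, we have $U_v[t,t']>\delta N_v(t)$. Replace the interval by its part up to $t$ and its part from $t'$ onwards. An instance counted in both parts is present at $t$. The weight therefore changes by at most $N_v(t)-U_v[t,t']/\delta<0$, which is a contradiction.

Assign each interval to its candidate. Next, for every live state with $r_\sigma\ge2$, take the smallest interval containing all its times and assign it to each of the $r_\sigma$ candidates. By (2) and (3) this interval weighs at most $4.2m_\sigma$, so the added weight is at most $9(r_\sigma-1)m_\sigma$. The intervals assigned to an attribute cover the live times of both its children. The additivity of the weights gives (a).

(b) Suppose that an interval $I$ contains times of $k\ge1$ states of scale $m$. Between the first and last of these times the index grows by at least $k-1$. The estimated number of updates between them is thus at least $(k-2)\delta m$, and so $U_v(I)\ge(k-3)\delta m$. By (2), at least $0.9m$ instances are present at some time in $I$. Hence

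$$km\le3m+U_v(I)/\delta\le4W_v(I).$$

Sum this over a lightest cover of the live times. ■

We can now bound all exchanges at once.

**LEMMA 6** *With probability at least $1-2^{-d}/n$, a random seed has the following property. For every exchange of $u\le2n$ instances and every depth $k\le h$, the sum $F_k$ of $\Phi(v)$ over the nodes of depth $k$ is at most $Bu$.*

**Proof:** Fix $u$, a scale $m$ and a depth $k<h$, and condition on the bonuses at smaller depths.

The *summary* of an exchange lists the members of its samples of scale at least $m$. Each is given with its scale, attribute values, class and period of presence. Lemma 3 gives $|R_{m'}|\le2su/m'$, so the list has at most $z=4su/m$ items. There are therefore at most $e^{z\Delta}$ summaries.

If a node has scale $m$ at some time, its ancestors then have scale at least $m$. The summary consequently determines the live states of depth $k$ and scale $m$, together with their estimated gains. Let $E$ be the number of these states, and let $Y$ be the sum of $r_\sigma-1$ over them.

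Consider a summary in which these states belong to at most $2Bn$ nodes, so that the bonuses of these nodes are independent. Each node has at most $Q$ of the states. For the states of one node, Hölder's inequality and Lemma 1 give

$$\mathbf E\prod_\sigma e^{(r_\sigma-1)/Q}\le\prod_\sigma\left(\mathbf E\,e^{r_\sigma-1}\right)^{1/Q}\le\prod_\sigma e^{25q/Q}.$$

Multiplying over the nodes yields $\mathbf E\,e^{Y/Q}\le e^{25qE/Q}$. By Markov's inequality,

$$Y\le25qE+2Qz\Delta\tag{4}$$

except with probability $e^{-2z\Delta}$.

The probability that (4) fails for some such summary is at most $e^{-z\Delta}\le e^{-4\Delta}$. There are at most $2n\ell d\le e^{\Delta}$ triples $(u,m,k)$. So, except with probability $e^{-3\Delta}\le2^{-d}/n$, no failure occurs.

Take a seed without failures and any exchange. We use induction on $k$, starting from $F_0\le2u/\delta$. If $F_k\le Bu$, then at most $2Bn$ nodes of depth $k$ have a live time, so (4) holds at every scale. Lemma 5(b) gives $mE\le4F_k$. Summing Lemma 5(a) over the nodes, and (4) over the at most $\ell$ scales, we obtain

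$$F_{k+1}\le F_k+9\ell\left(100qF_k+\frac{40s\Delta u}{\delta}\right)\le\left(1+\frac1h\right)F_k+\frac{360\,\ell s\Delta u}{\delta}.$$

Unrolling this recurrence gives $F_{k+1}\le e(2+360h\ell s\Delta)u/\delta\le Bu$. ■

Table 1 presents the incremental algorithm, which works in *phases*. It keeps a record for every node that has been in the tree during the current phase. A record holds the instances and tables of the node, a log of the insertions and deletions passed to it, and, for each attribute, a position in that log.

A phase starts by discarding all records, writing the current training set to the log of a new root, and refreshing the root. To tell whether the phase is still an exchange, the algorithm counts the remaining copies of each instance that was present at its start.

*Table 1.* The incremental algorithm.

```
algorithm update
Input: an insertion or a deletion.

if the phase has lasted n steps, or it has lasted at least sqrt(n) steps
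        and would not be an exchange with this update included, then
    start a new phase
append the update to the log of the root and refresh the root

algorithm refresh
Input: the record of a node v.

apply the unread log entries to the instances and tables of v
if v has depth h or does not hold both classes then
    mark v as a leaf and label it
else
    mark the selected attribute j as the test of v
    if the children of v under j have no records then
        create them as empty leaves
        write each current instance of v to the log of the matching child
    else
        copy each entry after the position of j to the matching child's log
    move the position of j to the end of the log of v
    refresh each of the two children that has unread entries
```

**THEOREM 1** *For every seed, the algorithm of Table 1 holds the $\varepsilon$-greedy tree $T(S)$ of the current training set after each step, and a trace takes time $O(h)$.*

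*With probability at least $1-2^{-d}/n$ over the seed, the following holds simultaneously for all inputs that keep at most $n$ instances. Apart from preprocessing the seed, starting from $n_0$ instances and performing $t$ updates with residence $\tau$, where $1\le\tau\le n$, takes time*

$$\Big(n_0+t\cdot\min(n/\tau,\sqrt n)\Big)\cdot d^2\cdot\mathrm{poly}(h,1/\varepsilon,\log dn).$$

*The algorithm does not need to know $\tau$.*

**Proof:** After a record is refreshed, the marked tests below it form the off-line subtree for the instances described by its log. This follows by induction from the leaves. A child with unread entries is refreshed, and any other child is already correct, because its subtree changes only when that child is refreshed. Applied to the root, this proves the first claim.

Store the instances of each record in a trie. Every refresh, except that of an empty initial root, reads at least one entry. The time is therefore $d\cdot\mathrm{poly}(h,1/\varepsilon,\log dn)$ for each log entry written. We count the entries for a seed satisfying Lemma 6.

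Suppose that a phase is an exchange of $u$ instances. Then $u\le2n$. Let $t_1$ and $t_2$ be the first and last times in the phase at which $v$ is in the tree. At each of them, either $v$ is empty or the time is live. By (1), the log of $v$ has length at most

$$N_v(t_1)+U_v[t_1,t_2]\le2N_v(t_1)+N_v(t_2)\le3\Phi(v).$$

The phase thus writes at most $3(h+1)Bu$ entries.

Any other phase has $p\le\lceil\sqrt n\rceil$ steps. Let $S$ be its initial set, and apply Lemma 6 to the exchange that leaves $S$ unchanged. At a given step, let $a_v$ count the updates so far in the phase that satisfy $v$. The log of $v$ has length at most $|S_v|+a_v$. Call $v$ *quiet* if $a_v\le\delta|S_v|$. Entries are written only to nodes of the current tree, and there are two cases.

- The node and all its ancestors are quiet. By Lemma 4, either time 0 is live for the node or $S_v$ is empty. Its log has length at most $2|S_v|\le2\Phi(v)$. Over the whole phase this case accounts for at most $2(h+1)B|S|$ entries.
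- The node lies at or below a topmost node that is not quiet. In one tree these topmost nodes are disjoint, and each has $|S_v|+a_v\le2a_v/\delta$. This case accounts for at most $2(h+1)p/\delta$ entries per step.

Such a phase therefore writes $O(hB(|S|+p^2))$ entries.

Every phase after the first writes $O(hBn)$ entries and follows a completed phase of at least $\max(\tau,\sqrt n)$ steps. Together these phases write $O(hBt\min(n/\tau,\sqrt n))$ entries. The first phase writes $O(hB(n_0+t))$ entries if it is an exchange. If it is not, then $\tau\le\sqrt n$, and it writes $O(hB(n_0+t\sqrt n))$. Substituting the value of $B$ completes the proof. ■

## 4. Verification that the exponent is optimal

The factor $\min(n/\tau,\sqrt n)$ might appear to be a defect of this particular off-line method. This section shows that, conditionally, every method has it.

The Nondeterministic Strong Exponential Time Hypothesis (NSETH) is due to Carmosino et al. (2016). It states that for every $\zeta>0$ there is a $k$ such that unsatisfiable $k$-CNF formulas with $\nu$ variables cannot be recognized nondeterministically in time $2^{(1-\zeta)\nu}$. The sparsification lemma (Impagliazzo et al., 2001) and the reduction of Williams (2005) are both deterministic, so NSETH implies the following.

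> **(OV)** For every $\zeta>0$ there is a constant $C$ for which the following task is impossible in nondeterministic time $O(N^{2-\zeta})$. Given two lists of $N$ binary vectors of length $C\log N$, accept exactly when no vector of the first list is orthogonal to a vector of the second.

The plan is to show that any off-line method has training sets near which it builds many different trees, each answering one orthogonality question. A fixed point theorem supplies these sets, and nondeterminism finds them. Topological arguments of this kind have been used to bound replicability by Chase et al. (2023) and Dixon et al. (2023).

Fix an integer $b\ge2$ and a number $\rho$ with $1/2\le\rho<1$. Put

$$\varepsilon=\frac1{400b},\qquad Z=257b,\qquad \alpha=(1-\rho)\frac{\log b}{\log Z},\qquad\tau=\lceil n^\rho\rceil .$$

Throughout, $n$ is sufficiently large and the vectors have length $O(\log n)$. Pad each vector with zeros and cut it into $\kappa=\lceil\sqrt{\log n}\rceil$ pieces of equal length $O(\sqrt{\log n})$. Regard the pieces as symbols of an alphabet $\Sigma$, padded so that $|\Sigma|\ge b$.

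Let $h=\lfloor\log_Z(n/8)\rfloor$ and $M_i=Z^{h-i}$. Let $L$ be the largest integer with $M_{L+\kappa}\ge\tau\log n$, and put $K=b^L$. Then

$$K=n^{\alpha-o(1)},\qquad 2K\log n\le\tau.\tag{5}$$

Take $K$ vectors, called *queries*, and form a tree of *words*. It contains all words of length at most $L$ over $b$ fixed symbols. Each word of length $L$ is assigned one query and has a single extension of each length up to $h$. The first $\kappa$ added symbols are the pieces of its query, and the rest are zero. For every word $w$, take $w_0$ to be the zero symbol.

There is an attribute $A(j,a',a)$ for each $1\le j\le h$ and $a',a\in\Sigma$. Thus $d=h|\Sigma|^2=n^{o(1)}$. A word $w$ of length $i$ contributes $f_w$ *pairs* of instances, all of class $i\bmod2$. The value of $A(j,a',a)$ on such a pair is defined as follows.

- If $i\ge j-1$ and $w_{j-1}=a'$, both instances have the same value. It is 0 if $i\ge j$ and $w_j=a$, and 1 otherwise.
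- In all other cases the pair is *masked*: its first instance has value 0 and its second has value 1.

The counts $f_w$ for words of length $1,\dots,L$ are *controls*, and may be any integers in $[M_{|w|},2M_{|w|}]$. There are at most $2K$ controls. Every other count equals $M_{|w|}$.

Finally, take a *block* $D$ of at most $\tau$ vectors. Each $y\in D$ contributes three identical instances of class $(h+1)\bmod2$. On them, $A(j,a',a)=1$ exactly when $L<j\le L+\kappa$ and $a$ is not orthogonal to piece $j-L$ of $y$. The resulting training set $S(f,D)$ has fewer than $n$ instances.

Let $v_w$ be the node given by the conditions $A(j,w_{j-1},w_j)=0$ for $j=1,\dots,|w|$. Its pairs are exactly those of $w$ and of the extensions of $w$. If $|w|\ge L+\kappa$, its other instances come from the vectors of $D$ orthogonal to the query of $w$. A word of length $h$ has only one pair, so we obtain:

> **(Test)** For $|w|=h$, the class $h\bmod2$ is a majority class at $v_w$ if and only if no vector of $D$ is orthogonal to the query of $w$.

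**LEMMA 7** *Suppose that no vector of $D$ is orthogonal to a query, and that $v_w$ is a node of an $\varepsilon$-greedy tree for $S(f,D)$, where $|w|=i<h$. Then $v_w$ tests $A(i+1,w_i,a)$ for some word $wa$. Moreover, if some word $wa'$ has count $2M_{i+1}$, then $f_{wa}>M_{i+1}$.*

**Proof:** Ignore $D$ at first. The proper extensions of a word of length $k$ have at most $\sum_{j\ge1}2M_k(b/Z)^j=M_k/128$ pairs. Let $P$ be the number of pairs at $v_w$, and put $\mu=M_{i+1}/P$. Then $\mu\ge1/(517b)$.

Call the attributes named in the lemma *proper*. Any other attribute with $j\le i+1$ is either constant at $v_w$ or masked on all its pairs, so its gain is 0.

Consider an attribute with $j\ge i+2$. The class of an instance is determined by its pair. The gain is therefore at most the mutual information between the attribute and the pair, which is at most the fraction of unmasked pairs. These pairs belong to at most $b^{j-2-i}$ words of length $j-1$ and their extensions. The gain is thus at most $2.01\,b^{j-2-i}M_{j-1}/P\le2.01\mu$.

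Now consider the proper attribute for $wa$. Let $\psi$ be the fraction of instances in its 0-branch, and let $r$ be the share of the class of $w$ in that branch. Let $\pi$ be the fraction of the other class at $v_w$. All three numbers are at most $1/128$, and $(1-r)\psi\le\pi$. Put $\Lambda=\log(1/\pi)\ge7$.

The gain equals $\psi J_0+(1-\psi)J_1$, where $J_0$ and $J_1$ are the divergences of the class distributions in the branches from that at $v_w$. We have

$$J_0=(1-r)\Lambda+r\log\frac1{1-\pi}-\eta(r)-\eta(1-r)\in\left[\tfrac{127}{128}\Lambda-1,\ \Lambda\right].$$

The class frequencies in the 1-branch differ from those at $v_w$ by $\psi(1-r-\pi)/(1-\psi)$. The chi-squared bound on divergence gives

$$0\le(1-\psi)J_1\le\frac{\psi^2(1-r)^2\log e}{(1-\psi)\pi(1-\pi)}\le2\psi .$$

Writing $x=f_{wa}/M_{i+1}\in[1,2]$, we conclude that

$$x\mu\left(\tfrac{127}{128}\Lambda-1\right)\le\text{gain}\le\left(x+\tfrac1{128}\right)\mu(\Lambda+2).$$

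Every proper attribute thus has gain at least $5.9\mu$. Also, one with $x=2$ exceeds one with $x=1$ by at least $(\frac{125}{128}\Lambda-4.02)\mu\ge2.8\mu$. All the required margins are therefore at least $2.8\mu>2\varepsilon$.

It remains to restore $D$. If $i\ge L+\kappa$, none of its instances reaches $v_w$. Otherwise they form a fraction $O(1/\log n)$ of the node. By uniform continuity they change each gain by less than $\varepsilon/2$. The margins, and the largest gain, still exceed $\varepsilon$. ■

**LEMMA 8** *Fix any off-line method that builds $\varepsilon$-greedy trees, and let $D$ be as in Lemma 7. There is a chain of control vectors $z=f^0\le f^1\le\dots\le z+\mathbf 1$ with the following property. For every word $w$ of length $h$, the node $v_w$ is a leaf of the tree built for some $S(f^i,D)$.*

**Proof:** Let $f$ range over the real box $\prod_w[M_{|w|},2M_{|w|}]$ of controls. For $\theta$ uniform in $[0,1)$, let $p_w(f)$ be the probability that $v_w$ belongs to the tree built for $S(\lfloor f+\theta\mathbf 1\rfloor,D)$. The function $p_w$ is continuous, since $|p_w(f)-p_w(f')|\le\|f-f'\|_1$. It equals 1 for the empty word. By Lemma 7, $\sum_ap_{wa}=p_w$ whenever $|w|<h$.

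Map the box to itself by replacing each control $f_{wa}$ with

$$f_{wa}+p_w(f)/b-p_{wa}(f),$$

truncated to its range. By Brouwer's theorem this map has a fixed point $f$.

Suppose that for some $w$ with $|w|<L$, the values $p_{wa}$ at this point are not all equal. Then $p_{wa'}<p_w/b<p_{wa}$ for some $a'$ and $a$. At a fixed point this forces $f_{wa'}$ to its upper limit and $f_{wa}$ to its lower limit. These limits are integers, so rounding leaves them unchanged. Lemma 7 then gives $p_{wa}=0$, a contradiction.

Hence $p_w=1/K$ for every word of length $L$, and so for every word of length $h$. As $\theta$ grows, the vectors $\lfloor f+\theta\mathbf 1\rfloor$ form the required chain, with $z=\lfloor f\rfloor$. ■

Walking along the chain takes $O(K)$ insertions and compares all $K$ queries with the whole block. A different block, however, may need a distant $z$. By (5) there are at most $n^{2K}\le2^\tau$ values of $z$, and this is few enough for many blocks to share one. Choose one $z$ for each block and call it the *colour* of the block.

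**LEMMA 9** *Let the $\tau$-element subsets of an $N$-element set be coloured with at most $2^\tau$ colours. Then all but fewer than $\tau$ elements can be covered by at most $4N/\tau$ such subsets, using $O(\log N)$ colours altogether.*

**Proof:** Let $X$ be the set of uncovered elements, with $|X|\ge\tau$, and take the colour most common among its $\tau$-element subsets. Keep choosing subsets of $X$ of this colour that cover at least $\tau/4$ new elements. Let $X'$ be the part of $X$ covered when no further choice is possible.

Every subset of $X$ of this colour now has more than $3\tau/4$ elements in $X'$. A random $\tau$-element subset of $X$ has that property with probability at most $2^\tau(|X'|/|X|)^{3\tau/4}$. This probability must be at least $2^{-\tau}$, so $|X'|\ge4^{-4/3}|X|>|X|/7$. Repeating the procedure proves the lemma. ■

**THEOREM 2** *Assume NSETH. Let $b,\rho,\varepsilon,\alpha$ be as above, and let $0<\beta<\alpha$. No compatible algorithm with tolerance $\varepsilon$ has the following property: for all $n,d,h$ there is a seed with which every sequence of $t$ updates and traces, starting from the empty set and having residence $\lceil n^\rho\rceil$, takes time at most*

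$$(n+t)\,n^{\alpha-\beta}\,\mathrm{poly}(d).$$

**Proof:** Suppose that such an algorithm exists. Choose a constant $\gamma\ge2$ so that its seed length and preprocessing time are $O(n^\gamma)$ whenever $d\le n$. Given two lists of $N$ vectors of length $C\log N$, put $n=\lfloor N^{1/\gamma}\rfloor$. Divide the first list into groups of $K$ queries, repeating a vector if necessary.

A nondeterministic machine guesses a seed and preprocesses it. For each group it guesses $O(\log N)$ *rounds*. A round consists of a control vector $z$ and one or more blocks of the second list, each with a chain of controls from $z$ bounded by $z+\mathbf 1$. A group may use at most $4N/\tau+1$ blocks. The machine runs the algorithm on each round as follows.

1. Insert the pairs prescribed by $z$, beginning with those of the empty word.
2. For each block, insert its instances and climb its chain, tracing the all-zero vector at every point of the chain. Then *wait*, and delete the block and the added pairs in reverse order.
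3. Delete the remaining pairs in reverse order.

To wait is to insert and delete, $\tau$ times, a copy of one fixed instance of the empty word.

This sequence has residence $\tau$. An instance that does not belong to the empty word is deleted only after a wait that followed its insertion. The initial instances of the empty word are followed by at least $2M_1\ge\tau$ insertions. A copy inserted during a wait is deleted either after $M_0\ge\tau$ older copies, or in stage 3 after at least $\tau$ other deletions.

The machine accepts if two conditions hold for every group. First, the blocks cover the second list. Second, for every block and every word $w$ of length $h$, some trace made with that block returns the path $v_w$ and the label $h\bmod2$.

The algorithm is compatible for every seed. By (Test), acceptance therefore proves that there is no orthogonal pair. Conversely, suppose that there is no such pair, and take a seed that meets the time bound. With this seed the algorithm follows an off-line method. Lemmas 8 and 9 then provide accepting guesses, with one extra round for the leftover vectors.

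Each block takes $O(\tau+K)=O(\tau)$ operations, and each round takes $O(n)$ more. A group thus takes $O(N+n\log N)=O(N)$ operations, and the whole run takes $O(N^2/K)$. By (5), the accepting computation takes time

$$N^2n^{-\beta+o(1)}=N^{2-\beta/\gamma+o(1)}.$$

The machine rejects any computation that exceeds $N^{2-\beta/(2\gamma)}$ steps. Since $\gamma$ does not depend on $C$, this contradicts (OV). ■

As $b$ grows, $\alpha$ tends to $1-\rho$, which is the exponent in Theorem 1. The case $\rho=1/2$ also covers every shorter residence, including unrestricted updates. Table 2 collects the results.

*Table 2.* Dependence of amortized time on $n$, omitting factors polynomial in $d$, $h$, $1/\varepsilon$ and $\log n$.

| Updates | Upper bound | Limit of the lower exponent as $\varepsilon\to0$, under NSETH |
|---|---|---|
| Insertions alone, deletions alone, or window of length $n$ | $1$ | $0$ (trivial) |
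| Residence $n^\rho$, $1/2\le\rho<1$ | $n^{1-\rho}$ | $1-\rho$ |
| Unrestricted | $\sqrt n$ | $1/2$ |

## 5. Discussion

Kalles and Morris left open what repeated swapping of nearly tied attributes means for compatible learning. With a tolerance in the gain, it need not be expensive. Swaps may occur at every step, but under one good seed no ordering makes them lead to many different subtrees. What makes compatibility expensive is the rapid replacement of instances, which lets the same arranged ties be exploited again and again.

Note that amortization is needed even for insertions alone. Without its waits, the sequence in Theorem 2 only ever deletes the most recent insertion. Such deletions can be simulated by restoring the memory, a standard device (Abboud and Vassilevska Williams, 2014). The lower bound with $\rho=1/2$ therefore also applies to the worst-case time per operation of a compatible algorithm that supports only insertions and traces.

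Note also that Section 3 uses the information gain only through Lemma 2. The same proof applies to the Gini index, which is Lipschitz in the frequencies of the table. Further stopping rules based on the tables of a node may be added, since they only remove nodes. The gain ratio is not uniformly continuous and is not covered.

The results have several limitations. The tree is that of ID3 with bonuses, and nothing is claimed for $\varepsilon=0$. The constants and the polynomial factors are large, and no experiments were made. The order-dependent algorithm of Bressan and Sozio remains faster, being linear in $d$, and it also handles numeric attributes. Theorem 2 concerns bounds that hold for all sequences under one seed, and says nothing about expected time on a sequence fixed before the seed is drawn.

Three questions remain. We do not know whether a good seed can be constructed deterministically in polynomial time, whether the second factor of $d$ is necessary, or what the exact exponent is for a fixed $\varepsilon$.

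## 6. Conclusion

For two classes and binary attributes, an off-line method has been given that builds $\varepsilon$-greedy trees and can be followed exactly, under every order of insertion, in amortized time polynomial in $d$, $h$, $1/\varepsilon$ and $\log n$. Mixed updates with residence $\tau$ cost a further factor of $\min(n/\tau,\sqrt n)$. Under NSETH, the exponent of this factor is optimal over all compatible algorithms as $\varepsilon$ tends to zero.

## Notes

1. Only the tree is required to be independent of the history. This is weaker than requiring the same of the memory contents (Snyder, 1977; Naor and Teague, 2001). The logs of Table 1 do retain deleted instances until the end of a phase.

## References

Abboud, A. and Vassilevska Williams, V. (2014). Popular conjectures imply strong lower bounds for dynamic problems. In *Proceedings of the 55th IEEE Symposium on Foundations of Computer Science*.

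Bressan, M., Damay, G., and Sozio, M. (2023). Fully-dynamic decision trees. In *Proceedings of the 37th AAAI Conference on Artificial Intelligence*.

Bressan, M. and Sozio, M. (2023). Fully-dynamic approximate decision trees with worst-case update time guarantees. arXiv:2302.03994.

Brophy, J. and Lowd, D. (2021). Machine unlearning for random forests. In *Proceedings of the 38th International Conference on Machine Learning*.

Carmosino, M.L., Gao, J., Impagliazzo, R., Mihajlin, I., Paturi, R., and Schneider, S. (2016). Nondeterministic extensions of the Strong Exponential Time Hypothesis and consequences for non-reducibility. In *Proceedings of the 7th Conference on Innovations in Theoretical Computer Science*.

Chase, Z., Moran, S., and Yehudayoff, A. (2023). Stability and replicability in learning. In *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science*.

Cover, T.M. and Thomas, J.A. (2006). *Elements of Information Theory*, second edition. Wiley, Hoboken, NJ.

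Dixon, P., Pavan, A., Vander Woude, J., and Vinodchandran, N.V. (2023). List and certificate complexities in replicable learning. In *Advances in Neural Information Processing Systems 36*.

Domingos, P. and Hulten, G. (2000). Mining high-speed data streams. In *Proceedings of the 6th ACM SIGKDD Conference*.

Gupta, V., Jung, C., Neel, S., Roth, A., Sharifi-Malvajerdi, S., and Waites, C. (2021). Adaptive machine unlearning. In *Advances in Neural Information Processing Systems 34*.

Hara, S. and Yoshida, Y. (2023). Average sensitivity of decision tree learning. In *Proceedings of the 11th International Conference on Learning Representations*.

Hulten, G., Spencer, L., and Domingos, P. (2001). Mining time-changing data streams. In *Proceedings of the 7th ACM SIGKDD Conference*.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63:512–530.

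Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71:291–307.

Kalles, D. and Morris, T. (1996). Efficient incremental induction of decision trees. *Machine Learning*, 24:231–242.

Kedlaya, K.S. and Umans, C. (2011). Fast polynomial factorization and modular composition. *SIAM Journal on Computing*, 40:1767–1802.

Li, Y., Long, P.M., and Srinivasan, A. (2001). Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62:516–527.

Miller, G.L., Peng, R., Vladu, A., and Xu, S.C. (2015). Improved parallel algorithms for spanners and hopsets. In *Proceedings of the 27th ACM Symposium on Parallelism in Algorithms and Architectures*.

Naor, M. and Teague, V. (2001). Anti-persistence: History independent data structures. In *Proceedings of the 33rd ACM Symposium on Theory of Computing*.

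Quinlan, J.R. (1986). Induction of decision trees. *Machine Learning*, 1:81–106.

Schelter, S., Grafberger, S., and Dunning, T. (2021). HedgeCut: Maintaining randomised trees for low-latency machine unlearning. In *Proceedings of the ACM SIGMOD Conference*.

Snyder, L. (1977). On uniquely represented data structures. In *Proceedings of the 18th IEEE Symposium on Foundations of Computer Science*.

Utgoff, P.E. (1989). Incremental induction of decision trees. *Machine Learning*, 4:161–186.

Utgoff, P.E., Berkman, N.C., and Clouse, J.A. (1997). Decision tree induction based on efficient tree restructuring. *Machine Learning*, 29:5–44.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365.
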